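# On the Price of Adapting to the Optimal Split: A Sharp Factor of Two for One-Pass Conformal Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The training–calibration split that gives the shortest split conformal interval depends on the learning curve of the regression method. Das, Yaghooti, Kuffner and Lahiri recently proposed a way to choose it when the exponent of that curve is known. We determine what it costs not to know the curve. We consider equal-tailed intervals built from one pass of a black-box learner through the data, with finite-sample validity required in each tail for every learner and every distribution. Length is evaluated under independent, symmetric unimodal noise, for consistent learners that satisfy moment conditions and do not deteriorate after the optimal training size. In this setting, the best worst-case ratio between the excess length of a single procedure and that of the optimal split is asymptotically exactly 2. The lower bound holds with Gaussian noise and allows unlimited pilot fits on up to half of the sample. The upper bound is attained by a randomized procedure with $O(\log^2 n)$ fits, and the factor 2 multiplies only the calibration term. In contrast, every rule that decides from the training data when to stop training and start calibrating loses a factor of order $\sqrt n$ on some problem in the class.

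**Keywords:** Conformal prediction; data splitting; adaptation; oracle inequality; lower bounds.

**MSC2020:** Primary 62G15, 62G20; Secondary 62C20.

## 1 Introduction

Split conformal prediction fits a regression method on one part of a sample and calibrates an interval on the other [13, 16]. Coverage is guaranteed for any split fixed in advance, but length depends on the split. Das et al. [5] expand the expected length when $m$ of $n$ observations are used for calibration. The excess over the oracle length has a training term, proportional to the risk of the fit, and a calibration term of order $1/m$. They balance these terms for power-law learning curves. They then propose to estimate the best ratio on subsamples and to extrapolate it with the known exponent.

One aim of [5] is a choice of split that is agnostic to the learner, and we ask how far that aim can be met. The obstacle is that one learns whether further training helps by training on the points that were meant for calibration. A decision to keep those points for calibration then depends on them, and the coverage guarantee no longer applies.

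Bounds on length for a given split appear in [18, 19]. Valid selection among fitted models is studied in [12, 17], where the candidates are trained without the calibration sample. Competing splits lack this property, since each trains on the calibration points of others. Rolling conformal prediction [4] uses every observation first for calibration and then for training, and is the closest method in spirit to ours. Multistage calibration is studied in [11]. To our knowledge, none of these works determines the cost of competing with the best split.

Under the conditions of Section 3.2, our results are as follows.

- No valid one-pass procedure can guarantee an excess length below twice that of the optimal split (Theorem 3.1).
- One valid procedure attains the factor 2 without knowing the learning curve, and pays nothing extra on the training term (Theorem 3.2 and Corollary 3.3). In fixed-dimensional Gaussian linear regression it improves on every split.
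- This cannot be done by choosing a split with a stopping rule, which loses a factor of order $\sqrt n$ (Proposition 3.4).

The question is modeled on the price of adaptation in nonparametric estimation [3, 10]. Our counting device rests on the independence of sequential ranks [2], in the tradition of sequentially determined tolerance blocks [6]. A related martingale is used for conformal selection with refitting in [7]. We use the device as a tool. The contribution is the comparison with the best split and its sharp constant.

Section 2 describes the procedures being compared. Section 3 gives the results, examples and algorithm. Section 4 discusses limitations, and Section 5 contains the proofs.

## 2 Background on split conformal prediction

Put $N=n+1$. Let $Z_i=(X_i,Y_i)$, $i\le N$, be i.i.d., with $Z_N$ the test point. Fix $\alpha\in(0,1)$ and put $a=\alpha/2$. A *learner* maps finite ordered samples measurably to functions. Its output on $Z_1,\dots,Z_t$ is denoted by $\hat f_t$, for $0\le t\le n$.

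### 2.1 Asymmetric split intervals

Let $e_{(1)}\ge\dots\ge e_{(m)}$ be the residuals of $\hat f_{n-m}$ on the last $m$ observations, and let $j=\lfloor a(m+1)\rfloor$. The asymmetric interval of [5] with equal tails is
$$\mathcal S_m(x)=\big[\hat f_{n-m}(x)+e_{(m+1-j)},\ \hat f_{n-m}(x)+e_{(j)}\big].$$
It is the whole line if $j=0$.

### 2.2 One-pass procedures

A *one-pass procedure* is a sequence, indexed by $n$, of measurable and possibly randomized rules. The rule receives $Z_1,\dots,Z_n$ and the functions $\hat f_0,\dots,\hat f_n$, and returns an interval $\mathcal C(x)=[L(x),U(x)]$. It may also run the learner, as often as it likes, on samples of size at most $n/2$. Its computation is otherwise unrestricted. The class therefore contains every way of selecting or combining $\mathcal S_1,\dots,\mathcal S_n$, with or without pilot fits.

The procedure is *valid* if, for every $n$, every learner and every distribution,
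$$\Pr\{Y_N>U(X_N)\}\le a,\qquad \Pr\{Y_N<L(X_N)\}\le a .$$
Each $\mathcal S_m$ is valid in this sense.

## 3 Main results

### 3.1 Notation

As in [5], length is evaluated in the model $Y=f(X)+\epsilon$, where $\epsilon\sim F$ is independent of $X$. Put
$$q=F^{-1}(1-a),\quad p=F'(q),\quad G=-\frac{F''(q)}{2p},\quad A=2G,\quad B=\frac{2Ga(1-a)}{p^2}.$$

For a random function $\beta$, let $\|\beta\|_k^k=E|\beta(X)|^k$, where $X$ is an independent covariate. The symbols $E_1$ and $\operatorname{Var}_1$ integrate over $X$ only. Write $\gamma_t=\hat f_t-f$ and $V_t=E\operatorname{Var}_1\gamma_t(X)$. The excess length of an interval, and that of the optimal split, are
$$\mathcal E(\mathcal C)=E|\mathcal C(X_N)|-2q,\qquad \mathcal E_n^*=\min_{1\le m\le n}\mathcal E(\mathcal S_m).$$
The letter $C$ denotes positive constants that do not depend on $n$.

### 3.2 Conditions

A *problem* consists of a fixed $F$ and, for each $n$, a covariate law, a regression function and a learner. It is *regular* if the following conditions hold.

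**(C.1)** $F$ has a continuous symmetric density that is strictly decreasing on $[0,\infty)$. Also $F''(q)$ exists and is negative, and $E\epsilon^8<\infty$.

**(C.2)** $\max_{t\le n}\|\gamma_t\|_8=O(1)$.

**(C.3)** $\mathcal E_n^*\to0$. For some optimal $m$, with $v=V_{n-m}$,
$$\max_{n-m\le t\le n}V_t\le v,\qquad \max_{n-m\le t\le n}\|\gamma_t\|_k^2=O(v+1/n)\quad\text{for every }k.$$

The displayed conditions hold if the learning curve is nonincreasing and all moments of the error are comparable to its standard deviation. No rate or stability is assumed. Fits before the optimal training size are restricted only by (C.2).

Suppose that (C.1) holds, that $\delta^2=V_{n-m}+1/m\to0$, and that $\|\gamma_{n-m}\|_k=O(\delta)$ for every $k$. Then
$$\mathcal E(\mathcal S_m)=AV_{n-m}+\frac Bm+\frac{2\operatorname{frac}(a(m+1))}{pm}+o(\delta^2),\tag{1}$$
where frac denotes the fractional part. This is the expansion of [5]. We rederive it in Section 5.1, because our problems vary with $n$.

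### 3.3 The price of adaptation

**Theorem 3.1.** *For every valid one-pass procedure $\mathcal C$ and every $\varrho<2$, there is a regular problem with Gaussian noise on which*
$$\limsup_{n\to\infty}\mathcal E(\mathcal C)/\mathcal E_n^*>\varrho .$$

**Theorem 3.2.** *The one-pass procedure $\hat{\mathcal C}$ of Section 3.5 is valid. Assume further that (C.1) and (C.2) hold. Let $m=m_n\le n$ and $v=v_n$ be any sequences with $\delta^2=v+1/m\to0$ and*
$$\max_{n-m\le t\le n}V_t\le v,\qquad \max_{n-m\le t\le n}\|\gamma_t\|_k=O(\delta)\quad\text{for every }k .$$
*Then*
$$\mathcal E(\hat{\mathcal C})\le Av+\frac{2B}m-\frac Bn+o(\delta^2).$$

The procedure does not use $m$, $v$ or $F$.

**Corollary 3.3.** *With the infimum taken over valid one-pass procedures,*
$$\inf_{\mathcal C}\ \sup_{\text{regular problems}}\ \limsup_{n\to\infty}\ \frac{\mathcal E(\mathcal C)}{\mathcal E_n^*}=2,$$
*and $\hat{\mathcal C}$ attains the infimum.*

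**Remark.** The constant has a simple source. Suppose the fit improves abruptly when $m$ observations remain. To be efficient when no improvement comes, a procedure must rely on its calibration of the old fit. It cannot discard that calibration when the improvement arrives, because another learner could improve exactly on the samples where discarding it loses coverage. The last $m$ observations must therefore assess the old fit as well as the new one, and the two variances add.

A *stopping rule* chooses a training size $n_1$ and returns $\mathcal S_{n-n_1}$. The event $\{n_1=t\}$ may depend on $Z_1,\dots,Z_t$, on fits to subsets of these observations, and on independent randomness. Such rules are valid, because the calibration sample is untouched. The subsampling rule of [5] has this form if its subsamples are kept inside the training set.

**Proposition 3.4.** *For every stopping rule there is a regular problem with Gaussian noise on which*
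$$\limsup_{n\to\infty}n^{-1/2}\,\mathcal E(\mathcal S_{n-n_1})/\mathcal E_n^*>0.$$

### 3.4 Examples

**Linear regression.** Let $X\sim N(0,I_d)$ with $d$ fixed, let $f$ be a fixed linear function, and let $\epsilon\sim N(0,1)$. Use least squares for $t\ge d+8$, and $\hat f_t=0$ before that. Then $V_t=d/(t-d-1)$ for $t\ge d+8$, and the first two terms of (1) sum to at least $(\sqrt{Ad}+\sqrt B)^2/n$. We show in Section 5.2 that
$$\mathcal E(\hat{\mathcal C})\le\{Ad+B+o(1)\}/n.\tag{2}$$

**Nonparametric rates.** Take a regular problem with $V_t$ asymptotic to a multiple of $t^{-b}$, where $0<b<1$, and with $\|\gamma_t\|_k^2=O(V_t)$ for every $k$. Theorem 3.2 with $m=\lfloor n/\log n\rfloor$ gives $\mathcal E(\hat{\mathcal C})\le(1+o(1))AV_n$. The ratio to $\mathcal E_n^*$ is then asymptotically at most 1.

**Abrupt learners.** The hard problems in Theorem 3.1 and Proposition 3.4 use a learner that is useless up to some sample size and exact afterwards. Such learning curves lie outside the power-law assumption of [5].

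### 3.5 A procedure that does not choose a split

Index time by the number $s$ of remaining points, including the test point. Assume that $aN\ge1$ and $\lceil aN\rceil\le N/2$. For the finitely many other $n$, return the whole line.

**Algorithm description.**

1. *Randomization.* Draw $\xi$ uniformly on $(0,1)$. Independently, draw $K\in\{\lfloor aN\rfloor,\lceil aN\rceil\}$ with mean $aN$. Break ties by i.i.d. uniform labels attached to the observations.

2. *Tolerances.* The *checkpoints* are the integers $\lceil e^{\sqrt j}\rceil\le n$, $j\ge1$. Let $\mathcal T=\{\exp(-(6/5)^{j+\xi}):j\in\mathbb Z\}$. For $s\ge2$, let $\tau_s$ be the largest element of $\mathcal T$ that is at most $s^{-1/2}$. Thus $s^{-3/5}<\tau_s\le s^{-1/2}$.

3. *Centers.* Put $g_N=\hat f_0$. For $s=n,\dots,1$, put $g_s=g_{s+1}$ unless $s$ is a checkpoint. At a checkpoint, let $g_s(x)$ be the point of $[\hat f_{N-s}(x)-\tau_s,\ \hat f_{N-s}(x)+\tau_s]$ nearest to $g_{s+1}(x)$.

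4. *Upper endpoint.* Put $\kappa_N=K$ and $U_N\equiv+\infty$. For $s=N,\dots,2$, let $i=N-s+1$. Let $r_s$ be the rank, from the top, of $Y_i-g_s(X_i)$ among $\{Y_j-g_s(X_j):i\le j\le n\}$. With $y_s(x)=g_s(x)+Y_i-g_s(X_i)$, set
$$\kappa_{s-1}=\kappa_s-\mathbf 1\{r_s\le\kappa_s\},\qquad U_{s-1}=\begin{cases}\min(U_s,y_s),&r_s=\kappa_s,\\ \max(U_s,y_s),&r_s=\kappa_s+1,\\ U_s,&\text{otherwise.}\end{cases}$$
Return $U=U_1$.

5. *Lower endpoint.* Obtain $-L$ by applying Step 4 to $-Y_i$ and $-g_s$, with ties broken in the reverse order.

There are at most $\log^2n$ checkpoints, and the ratio of consecutive ones tends to 1. Step 4 carries the calibration from one fit to the next. Step 3 makes the center follow large changes of the fit and ignore small late ones.

## 4 Discussion and future directions

The constant 2 concerns one pass of the learner. Methods that refit on many large, non-nested subsets, such as full conformal prediction, are not covered by Theorem 3.1. It would be interesting to find the constant for a given number of passes.

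The lower bound extends to the symmetric intervals of [5], as shown after its proof, but we have not found the exact constant in that case. Learners that deteriorate after the optimal training size are also left open. Finally, the length bounds are asymptotic, and some remainders in our proof decay only logarithmically. We make no claim about length in small samples.

## 5 Proof of the main results

We give two lemmas, then prove Theorem 3.2, and then the lower bounds.

### 5.1 Preliminaries

Let $\psi(u)=u-\{F(q+u)-F(q)\}/p$. By (C.1), $\psi(u)=Gu^2+o(u^2)$ as $u\to0$. For all $u$,
$$|\psi(u)|\le|u|+1/p,\qquad|\psi(u)|\le Cu^2,\qquad|F(q+u)-F(q)|\le C|u|.$$

The first lemma is the usual level-set identity, as in [14].

**Lemma 5.1.** *Assume (C.1). For an interval of finite expected length, put $u_+=U(X_N)-f(X_N)-q$ and $u_-=f(X_N)-q-L(X_N)$. Then*
$$\mathcal E(\mathcal C)=E\Lambda+p^{-1}\big[\alpha-\Pr\{Y_N\notin\mathcal C(X_N)\}\big].$$
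*Here $\Lambda\ge C^{-1}\min\{1,u_+^2+u_-^2\}$, and $\Lambda=\psi(u_+)+\psi(u_-)$ when $|u_\pm|\le q$.*

*Proof.* The function $1-F'/p$ is negative on $(-q,q)$ and positive outside $[-q,q]$. The identity therefore holds with $\Lambda$ equal to the integral of $|1-F'/p|$ over the symmetric difference of $[-q-u_-,q+u_+]$ and $[-q,q]$. The lower bound follows from $|1-F'(y)/p|\ge C^{-1}\min\{1,\big||y|-q\big|\}$. ∎

The second lemma is a Bahadur-type expansion [1]. Given $\delta\to0$, an event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(\delta^k)$ for every $k$. Put $\ell=\log(1/\delta)$ and $\lambda=\delta^{9/10}$.

**Lemma 5.2.** *Assume (C.1). Take $s\ge\delta^{-4/3}$ observations and a random function $\beta$ independent of them, with $\|\beta\|_k=O(\delta\ell)$ for every $k$. Let $e_{(1)}\ge\dots\ge e_{(s)}$ be the ordered values of $\epsilon_i-\beta(X_i)$. Let $j$ be a random index with $|j/s-a|\le\delta^{1/2}$ w.o.p. Suppose these objects are jointly independent of $Z_N$, and put*
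$$\Delta=s^{-1}\big(\#\{i:\epsilon_i>q\}-j\big).$$
*Suppose that $E\operatorname{Var}_1\beta+E\Delta^2=O(\delta^2)$. If $\|T\|_4=O(1)$ and $e_{(j+1)}\le T-\beta(X_N)\le e_{(j)}$ w.o.p., then*
$$ET-q=\frac{EF(T)-(1-a)}p+G\Big\{E\operatorname{Var}_1\beta+\frac{E\Delta^2}{p^2}\Big\}+o(\delta^2).$$

*Proof.* By Markov's and Hoeffding's inequalities, w.o.p. we have $E_1\beta^2\le\lambda^2$, $|\beta(X_N)|\le\lambda$ and $|\Delta|\le2\delta^{1/2}$. Put $\bar\beta=E_1\beta$, $\eta=\delta^{1/10}$ and
$$H(x)=\frac1s\sum_i\Big[\mathbf 1\{\epsilon_i-\beta(X_i)>q-\bar\beta+x\}-\mathbf 1\{\epsilon_i>q\}\Big].$$

Condition on a $\beta$ with $E_1\beta^2\le\lambda^2$. The summands are i.i.d. and bounded by 1. Their mean is $-px+O(x^2+\lambda^2)$, and their second moment is at most $C(|x|+\lambda)\le C(|x|+\delta)/\eta$. By Bernstein's inequality, a deviation of $H(x)$ from its mean by $\eta(|x|+\delta)$ has probability at most
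$$2\exp(-s\eta^3\delta/C)\le2\exp(-\delta^{-1/30}/C).$$
Hence, w.o.p., $|H(x)+px|\le C\eta(|x|+\delta)$ at all of the $O(1/\delta)$ points $x\in\eta\delta\mathbb Z$ with $|x|\le\eta$.

Let $x_\pm=\Delta/p\pm M\eta(|\Delta|+\delta)$, rounded outward to this grid. For a large constant $M$, we get $H(x_+)+\Delta<0$ and $H(x_-)+\Delta>1/s$. The number of residuals above $q-\bar\beta+x$ is $j+s\{H(x)+\Delta\}$. So both $e_{(j)}$ and $e_{(j+1)}$ lie between $q-\bar\beta+x_-$ and $q-\bar\beta+x_+$. Thus, w.o.p.,
$$T-q=\Xi+O(\eta)(|\Delta|+\delta),\qquad\Xi=\beta(X_N)-\bar\beta+\Delta/p,$$
and $|T-q|\le\delta^{1/3}$.

Since $X_N$ is independent of $(\beta,\Delta)$, we have $E\Xi^2=E\operatorname{Var}_1\beta+E\Delta^2/p^2$. The exceptional event contributes $o(\delta^2)$ to $E\psi(T-q)$ and to $E\Xi^2$, because $T$ and $\Xi$ have bounded fourth moments. Hence $E\psi(T-q)=GE\Xi^2+o(\delta^2)$, which is the claim. ∎

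*Proof of (1).* Apply Lemma 5.2 with $s=m$, $\beta=\gamma_{n-m}$ and $T=\beta(X_N)+e_{(j)}$. At least $m/C$ residuals are as large as $e_{(j)}$ in absolute value, so $\|T\|_4=O(1)$. Also $EF(T)=1-j/(m+1)$ and $E\Delta^2=a(1-a)/m+O(m^{-2})$. The lower endpoint is treated in the same way. ∎

### 5.2 The upper bound

*Proof of Theorem 3.2.* Write $R_s=\{N-s+1,\dots,N\}$, $\beta_s=g_s-f$ and $T=U(X_N)-f(X_N)$.

**Step 1: validity.** We rerun the count with the test point included. Let $\rho_s$ be the rank from the top of observation $N-s+1$ among the residuals of $g_s$ on $R_s$. Define
$$K_N=K,\qquad I_s=\mathbf 1\{\rho_s\le K_s\},\qquad K_{s-1}=K_s-I_s.$$
Then $0\le K_s\le s$.

Let $\mathcal G_s$ be generated by $\xi$, $K$, the first $N-s$ labeled observations, and the unordered collection of the others. Both $g_s$ and $K_s$ are $\mathcal G_s$-measurable. Given $\mathcal G_s$, the rank $\rho_s$ is uniform on $\{1,\dots,s\}$. So, given $K$, the sequence $I_N,\dots,I_1$ is a uniformly random arrangement of $K$ ones. In particular $EK_1=a$, and $K_s$ is hypergeometric given $K$.

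Suppose first that $Y_N$ differs from every $y_s(X_N)$. We claim that
$$K_s=\kappa_s+\mathbf 1\{Y_N>U_s(X_N)\}.\tag{3}$$
This holds at $s=N$. Assume it holds at $s$. Let $u$ be the indicator in (3), and let $u'=\mathbf 1\{Y_N>y_s(X_N)\}$. Then $\rho_s=r_s+u'$, and
$$K_{s-1}=\begin{cases}\kappa_s-1+u,&r_s<\kappa_s,\\ \kappa_s-1+\max(u,u'),&r_s=\kappa_s,\\ \kappa_s+\min(u,u'),&r_s=\kappa_s+1,\\ \kappa_s+u,&r_s>\kappa_s+1.\end{cases}$$
This is (3) at $s-1$.

With ties, $\rho_s\ge r_s+u'$. The update of $K_s$ is nondecreasing in both $K_s$ and $\rho_s$, so (3) holds with $\ge$. Since $0\le\kappa_s\le s-1$, we have $\kappa_1=0$. Therefore $\Pr\{Y_N>U(X_N)\}\le a$, with equality in the regression model. The lower tail is identical.

To see that $L\le U$, let $K_s'$ be the count for the lower tail, which uses the ranks $s+1-\rho_s$. The inequality $K_s+K_s'\le s$ holds at $s=N$. It is preserved, because one of the two counts must drop whenever it is an equality. Thus $K_1+K_1'\le1$, and (3) excludes $U<L$.

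**Step 2: a moment bound.** As in Step 1, the times at which $\kappa_s$ drops form a uniformly random $K$-subset of $\{2,\dots,N\}$. At the last such time $r_s=\kappa_s=1$, and a minimum is taken. At the last time without a drop $r_s=s-1=\kappa_s+1$, and a maximum is taken.

Let $s_0$ be the larger of these two indices. Then $U$ lies between $\min_{s\le s_0}y_s$ and $\max_{s\le s_0}y_s$, and $\Pr(s_0\ge s)\le Ce^{-s/C}$. By (C.1) and (C.2), the variables $y_s(X_N)-f(X_N)$ have uniformly bounded eighth moments. The Cauchy–Schwarz inequality gives
$$ET^4\le C\sum_s\Pr(s_0\ge s)^{1/2}=O(1).$$

**Step 3: the calibration error.** Put $I_s^\circ=\mathbf 1\{\epsilon_{N-s+1}>q\}$ and
$$D_s=s^{-1}\big(\#\{i\in R_s:\epsilon_i>q\}-K_s\big).$$
Then $E(I_s^\circ-I_s\mid\mathcal G_s)=D_s$ and
$$D_{s-1}-D_s=\frac{D_s-(I_s^\circ-I_s)}{s-1}.$$
So $D_s$ is a martingale as $s$ decreases, and
$$ED_s^2\le\frac{a(1-a)}N+\frac1{N^2}+\sum_{s'>s}\frac{\Pr(I_{s'}\ne I_{s'}^\circ)}{(s'-1)^2}.\tag{4}$$
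We next show that
$$\Pr(I_s\ne I_s^\circ)\le\min\{2a(1-a),\,C\|\beta_s\|_1\}+Cs^{-1/2}.\tag{5}$$

Given $g_s$, choose $\zeta$ with $E_1F(\zeta+\beta_s(X))=1-a$. Let $\tilde I_s$ indicate that the residual of observation $N-s+1$ exceeds $\zeta$. Let $\tilde K_s$ count such residuals in $R_s$. Then $\tilde K_s$ is Binomial$(s,a)$ and $\mathcal G_s$-measurable, and $\tilde I_s=\mathbf 1\{\rho_s\le\tilde K_s\}$. Hence
$$\Pr(I_s\ne\tilde I_s)=E|K_s-\tilde K_s|/s\le Cs^{-1/2}.$$

Moreover,
$$\Pr(\tilde I_s\ne I_s^\circ\mid g_s)=E_1|F(\zeta+\beta_s(X))-(1-a)|.$$
A variable in $[0,1]$ with mean $1-a$ has mean absolute deviation at most $2a(1-a)$. This deviation is also twice the mean of the positive part, and twice the mean of the negative part. The positive part is at most $C|\beta_s(X)|$ if $\zeta\le q$, and the negative part is at most $C|\beta_s(X)|$ if $\zeta\ge q$. This proves (5).

Put $s_1=\lceil\delta^{-7/5}\rceil$. Let $m'\sim m$ be the largest checkpoint not exceeding $m$. For $s\le m'$, the construction gives $\|\beta_s\|_1\le C\delta+s^{-1/2}$. The terms of (4) with $s_1<s'\le m'$ therefore sum to $O(\delta/s_1+s_1^{-3/2})=o(\delta^2)$. For $s'>m'$ we use the bound $2a(1-a)$ in (5). This gives
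$$ED_{s_1}^2\le a(1-a)\Big(\frac2m-\frac1n\Big)+o(\delta^2).\tag{6}$$

**Step 4: the center stops moving.** Let $c_0$ be the largest checkpoint not exceeding $\delta^{-2}$, so that $c_0\le m$. Let $\Gamma(x)$ be the maximum of $|\gamma_{N-c}(x)|$ over checkpoints $c\le c_0$. There are at most $4\ell^2$ of these, so $\|\Gamma\|_k=O(\ell^{2/k}\delta)$.

We have $\tau_{c_0}\le2\delta$, and each update moves the center toward the current fit. Thus, for $s\le c_0$,
$$|\beta_s(x)|\le2\delta+\max_{\text{checkpoints }c\in[s,c_0]}|\gamma_{N-c}(x)|\le2\delta+\Gamma(x).\tag{7}$$

For $i\in R_c$, the covariate $X_i$ is independent of $\gamma_{N-c}$. A union bound shows that, w.o.p., $|\gamma_{N-c}(X_i)|\le\lambda$ for all checkpoints $c\le c_0$ and all $i\in R_c\cap R_{s_1}$. For $c\le s_1$ and large $n$, we have $\tau_c>s_1^{-3/5}>2\lambda+2\delta$. By (7), on this event,
$$g_s(X_i)=g_{s_1}(X_i)\qquad\text{for all }s\le s_1\text{ and }i\in R_s.$$

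The order of the remaining residuals then never changes after time $s_1$. So $K_1=1$ exactly when the test residual is among the $K_{s_1}$ largest in $R_{s_1}$. The event does not involve $Y_N$, so we may let $Y_N$ vary. With $j=\kappa_{s_1}$, (3) gives $K_{s_1}\in\{j,j+1\}$. It follows that, w.o.p.,
$$e_{(j+1)}\le T-\beta_{s_1}(X_N)\le e_{(j)},\tag{8}$$
where the $e_{(\cdot)}$ are the ordered residuals of $g_{s_1}$ on $R_{s_1}\setminus\{N\}$.

**Step 5: the risk of the final center.** Let
$$v'=\max\{V_t:N-2(\delta\ell)^{-2}\le t\le n\}\le v.$$
We show that
$$E\operatorname{Var}_1\beta_{s_1}\le v'+o(\delta^2).\tag{9}$$

Call $\xi$ *bad* if $\mathcal T$ meets $[\delta/\ell,\delta\ell]$. This has probability $O(\ell^{-1}\log\ell)$. Since $\xi$ is independent of $\Gamma$ and $\|\Gamma\|_8^2=O(\ell^{1/2}\delta^2)$, (7) shows that bad values contribute $o(\delta^2)$.

Fix any other $\xi$. Then $\tau_{c_0}<\delta/\ell$. Let $c^*$ be the smallest checkpoint with $\tau_{c^*}<\delta/\ell$. It depends on $\xi$ only, and $c^*>s_1$. All smaller checkpoints have $\tau_c>\delta\ell$, which also gives $c^*\le2(\delta\ell)^{-2}$.

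At any $x$ with $\Gamma(x)\le\delta\ell/3$, (7) shows that the center does not move after $c^*$. Hence
$$|\beta_{s_1}-\gamma_{N-c^*}|\le\delta/\ell+(2\Gamma+2\delta)\mathbf 1\{\Gamma>\delta\ell/3\}.$$
Since $\|\Gamma\|_8^8=O(\ell^2\delta^8)$, the right side has $L_2$ norm $O(\delta/\ell)$, uniformly in $\xi$. This proves (9).

**Step 6: conclusion.** Apply Lemma 5.2 with $\beta=\beta_{s_1}$, the $s_1-1$ observations in $R_{s_1}\setminus\{N\}$, and $j=\kappa_{s_1}$. The condition on $j$ follows from Hoeffding's inequality for sampling without replacement [9]. By (3), $|\Delta-D_{s_1}|\le C/s_1=o(\delta)$. The remaining conditions follow from Step 2 and (6)–(9). Since $EF(T)=1-a$,
$$ET-q\le Gv'+Gp^{-2}ED_{s_1}^2+o(\delta^2).\tag{10}$$
Insert (6) and add the same bound for the lower endpoint. ∎

*Proof of (2).* Given $X$, the error $\gamma_t(X)$ has the law of $\|X\|$ times a standard normal variable divided by an independent $\chi_{t-d+1}$ variable. So the preceding proof applies with $m=\lfloor n/2\rfloor$, $\delta\asymp n^{-1/2}$ and $v'\sim d/n$.

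For each fixed $\eta>0$, we have $\|\beta_s\|_1=O(s^{-1/2})$ uniformly over $s\le(1-\eta)n$. By (4) and (5),
$$ED_{s_1}^2\le\{a(1-a)+C\eta+o(1)\}/n.$$
Use (10) and let $\eta\to0$. ∎

*Proof of Corollary 3.3.* Take a regular problem and the optimal $m$ from (C.3). By Lemma 5.1, $\gamma_{n-m}(X_N)+e_{(j)}\to q$ in probability. The same holds with an independent copy $X'$ in place of $X_N$. So $\gamma_{n-m}(X_N)-\gamma_{n-m}(X')\to0$ in probability, and (C.2) gives $v=V_{n-m}\to0$. Then (C.3) gives $\|\gamma_{n-m}\|_2\to0$.

If $m$ were constant along a subsequence, $e_{(j)}$ would have a continuous limit law, which is a contradiction. Hence $m\to\infty$. Now (1) gives $\mathcal E_n^*\ge(1-o(1))(Av+B/m)$, and Theorem 3.2 gives $\mathcal E(\hat{\mathcal C})\le(1+o(1))(Av+2B/m)$. The reverse inequality is Theorem 3.1. ∎

### 5.3 The lower bounds

*Proof of Theorem 3.1.* Suppose that a valid one-pass procedure has limiting ratio at most $\varrho<2$ on every regular problem with Gaussian noise.

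**Step 1: two problems.** Fix $b>0$, and put $\sigma^2=1+b^2$ and $z=\Phi^{-1}(1-a)$. Choose $m\in[n^{3/4},2n^{3/4}]$ with $\operatorname{frac}(a(m+1))\to0$. This is possible by periodicity if $a$ is rational, and by equidistribution otherwise. Let $X$ be uniform on $[0,1]$.

*Problem 0.* The response $Y\sim N(0,\sigma^2)$ is independent of $X$, and the learner $\mathcal A_0$ always returns 0.

*Problem 1.* Divide $[0,1]$ into $M$ equal cells. The function $f$ is constant on cells, and its values are a permutation of $b\Phi^{-1}(i/(M+1))$, $1\le i\le M$. Let $P_f$ be the law of $(X,f(X)+\epsilon)$ with $\epsilon\sim N(0,1)$. The learner $\mathcal A_f$ returns 0 on samples of size below $n-m$, and returns $f$ on all other samples.

Draw the permutation uniformly at random. For fixed $n$, as $M\to\infty$, the resulting law of $(Z_1,\dots,Z_N)$ converges in total variation to its law in Problem 0. Indeed, the covariates fall in distinct cells with probability tending to 1. The values $f(X_i)$ are then asymptotically i.i.d. $N(0,b^2)$, and adding Gaussian noise turns weak convergence into convergence in total variation. Choose $M=M_n\to\infty$ so that the distance is at most $n^{-2}$.

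Both problems are regular, whichever permutation is used for each $n$. By (1), $\mathcal E_n^*=O(1/n)$ in Problem 0 and $\mathcal E_n^*\le(1+o(1))B/m$ in Problem 1. From now on, $B$, $G$ and $p$ refer to standard normal noise. Our assumption gives
$$\mathcal E(\mathcal C)=O(1/n)\ \text{ in Problem 0},\qquad\max_f\mathcal E(\mathcal C)\le(\varrho+o(1))B/m\ \text{ in Problem 1}.\tag{11}$$

**Step 2: consequences of efficiency.** Let $E$ average over the random $f$, over data from $P_f$, and over the randomization of the procedure. Run the procedure on the same data with $\mathcal A_0$ and with $\mathcal A_f$. Let $U^0$ and $U^1$ be the two upper endpoints at $X_N$, and let $J_j=\mathbf 1\{Y_N>U^j\}$. Define
$$\chi_0(x,y)=\mathbf 1\{y>\sigma z\},\qquad\chi_1(x,y)=\mathbf 1\{y>f(x)+z\}.$$

Let $w_j$ be the conditional mean of $J_j-\chi_j(Z_N)$ given everything except $Y_N$. This difference has constant conditional sign, so its conditional absolute mean is $|w_j|$. Also
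$$|w_0|\le\min\{1,|U^0-\sigma z|\},\qquad|w_1|\le\min\{1,|U^1-f(X_N)-z|\}.$$
Lemma 5.1, validity in each tail and (11) give
$$a-EJ_0\le C/n,\quad Ew_0^2\le C/n,\qquad a-EJ_1\le C/m,\quad Ew_1^2\le C/m.\tag{12}$$
For $j=0$, we transferred two bounded expectations from Problem 0 by the total variation bound.

**Step 3: validity under nearby distributions.** Put $h=\chi_1-\chi_0-E(\chi_1-\chi_0)$. The law of $h(Z)$ under $P_f$ does not depend on the permutation. It has mean zero, and $|h|\le2$.

Its variance converges to $\nu=\Pr(\chi_0\ne\chi_1)$, computed with $f(X)\sim N(0,b^2)$. In that limit, $Y/\sigma$ and $\epsilon$ are standard normal with correlation $1/\sigma$. So $\nu\to2a(1-a)$ as $b\to\infty$. Fix $b$ so that $\nu>\varrho\,a(1-a)$.

For $\theta=\pm n^{-11/16}$, put
$$W=\sum_{i\le n}h(Z_i),\qquad\mathcal L=\prod_{i\le n}\{1+\theta h(Z_i)\}.$$
Orthogonality of the terms in the expanded product gives $\|\mathcal L-1-\theta W\|_2\le Cn\theta^2$ and $\|\mathcal L\|_2\le C$.

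The procedure is valid under $(1+\theta h)P_f$, for either learner. Averaging over $f$ gives
$$\begin{aligned}a&\ge E\big[J_j\,\mathcal L\,\{1+\theta h(Z_N)\}\big]\\&=EJ_j+\theta\{E\chi_jh+Ew_jW\}+E\,w_j(\mathcal L-1-\theta W)+\theta E\big[\{J_j-\chi_j(Z_N)\}h(Z_N)\mathcal L\big].\end{aligned}$$
By (12), the last two terms are $O(n\theta^2m^{-1/2})$ and $O(|\theta|m^{-1/2})$. Using both signs of $\theta$,
$$|E\chi_jh+Ew_jW|\le C\Big(\frac1{m|\theta|}+\frac{n|\theta|}{\sqrt m}+\frac1{\sqrt m}\Big)=O(n^{-1/16}).$$
Subtracting the cases $j=1$ and $j=0$ gives
$$E(w_1-w_0)W=-\nu+o(1).\tag{13}$$

**Step 4: validity for a third learner.** Write $W=W'+W''$, where $W'$ is the sum over the first $n-m$ observations. Put $\Theta=E(J_1-J_0\mid f,W')$.

For each $f$, define a new learner. It returns 0 on samples of size below $n-m$. On any other sample it computes $W'$ from the first $n-m$ points. It then returns $f$ if $\Theta>0$, and 0 otherwise.

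With this learner, the procedure receives exactly the fits of $\mathcal A_f$ on $\{\Theta>0\}$, and exactly those of $\mathcal A_0$ elsewhere. Pilot fits are zero for all three learners, because $n/2<n-m$. Validity for the new learner, averaged over $f$, gives
$$EJ_0+E\Theta_+\le a.$$
Since $E\Theta=EJ_1-EJ_0$, it follows from (12) that $E|\Theta|\le C/m$.

The variable $\chi_j(Z_N)$ is uncorrelated with $W'$, and $|\Theta|\le1$. By Hoeffding's inequality,
$$|E(w_1-w_0)W'|=|E\Theta W'|\le\sqrt n\,(\log n)\,E|\Theta|+o(1)=o(1).$$
Also $|Ew_0W''|\le C\sqrt{m/n}=o(1)$, by (12). So (13) becomes
$$Ew_1W''=-\nu+o(1).\tag{14}$$

**Step 5: conclusion.** Fix a small $\eta>0$. Let $\Omega$ be the event that both endpoint errors $u_\pm$ in the run with $\mathcal A_f$ are at most $\eta$ in absolute value. Lemma 5.1 gives $\Pr(\Omega^c)=O(1/m)$. Truncating $W''$ at $\sqrt m\log m$ shows that $\Omega^c$ contributes $o(1)$ to (14).

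Since $E(W'')^2=m(\nu+o(1))$, the Cauchy–Schwarz inequality gives
$$E(w_1^2;\Omega)\ge(\nu-o(1))/m.$$
On $\Omega$ we have $|w_1|\le(p+\eta)|u_+|$. Thus
$$E(u_+^2;\Omega)\ge\frac{\nu-o(1)}{(p+\eta)^2m}.$$

Steps 2–4 applied to the lower tail give the same bound for $u_-$. Apply Lemma 5.1 and let $\eta\to0$. Then
$$\liminf_{n\to\infty}\ m\max_f\mathcal E(\mathcal C)\ge\frac{2G\nu}{p^2}=\frac{\nu}{a(1-a)}\,B>\varrho B.$$
This contradicts (11). ∎

**Remark (symmetric intervals).** Theorem 3.1 also holds if only total coverage $1-\alpha$ is required and the benchmark is the best symmetric split interval. Choose $m$ with $\operatorname{frac}(\alpha(m+1))\to0$. By the classical expansion for the mean of an order statistic, the benchmark in Problem 1 is at most $(1+o(1))G\alpha(1-\alpha)/(2p^2m)$. In Problem 0 it is $O(1/n)$.

In the proof, let $J_j$ indicate noncoverage, and take $\chi_0=\mathbf 1\{|y|>\sigma z\}$ and $\chi_1=\mathbf 1\{|y-f(x)|>z\}$. The conditional mean of $|J_j-\chi_j|$ is at most the sum of the two absolute endpoint errors, capped at 1. This suffices for Steps 2–4 with $\alpha$ in place of $a$, and now $\nu\to2\alpha(1-\alpha)$. In Step 5, $w_1^2\le2(p+\eta)^2(u_+^2+u_-^2)$ on $\Omega$. The resulting bound $G\nu/(2p^2m)$ tends to twice the benchmark as $b\to\infty$.

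*Proof of Proposition 3.4.* Use the same two problems, with $b=1$ and $m=\lfloor\sqrt n\rfloor$. Let $\pi$ be the probability of $\{n_1<n-m\}$ in Problem 0. This event depends only on the data, on independent randomness, and on fits that are zero in both problems. Its probability in Problem 1, averaged over $f$, is therefore at least $\pi-n^{-2}$.

In Problem 0, (1) and Lemma 5.1 give $\mathcal E(\mathcal S_{m'})\ge1/(Cm')$ for every $m'$. The calibration sample is fresh given $n_1$. So the rule has excess length at least $(1-\pi)/(Cm)$, while $\mathcal E_n^*=O(1/n)$.

In Problem 1, on $\{n_1<n-m\}$, the interval does not depend on $X_N$. Since $f(X_N)$ is asymptotically $N(0,1)$, the conditional mean of $\Lambda$ is at least $1/C$ on this event. For some $f$, the excess length is therefore at least $(\pi-n^{-2})/C$, while $\mathcal E_n^*=O(1/m)$.

For every large $n$, one of the two ratios is at least $\sqrt n/C$. One of the two cases occurs infinitely often. ∎

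## References

[1] R. R. Bahadur. A note on quantiles in large samples. *Ann. Math. Statist.* 37, 1966.

[2] O. Barndorff-Nielsen. On the limit behaviour of extreme order statistics. *Ann. Math. Statist.* 34, 1963.

[3] L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24, 1996.

[4] C. Cheng, R. Liang and R. F. Barber. Rolling conformal prediction in sequential model training. arXiv:2609.26951, 2026.

[5] S. Das, B. Yaghooti, T. A. Kuffner and S. N. Lahiri. On optimal data splitting for split conformal prediction. arXiv:2606.31600, 2026. Their subsampling rule follows [8].

[6] D. A. S. Fraser. Sequentially determined statistically equivalent blocks. *Ann. Math. Statist.* 22, 1951. This extends [15].

[7] Y. Gui, Y. Jin, Y. Nair and Z. Ren. ACS: An interactive framework for conformal selection. Preprint, 2025.

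[8] P. Hall, J. L. Horowitz and B.-Y. Jing. On blocking rules for the bootstrap with dependent data. *Biometrika* 82, 1995.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[10] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 1990.

[11] W. Li, N. Qiao, X. Guo and W. Sun. COINS: Any-stage-valid and utility-oriented sequential conformal prediction. arXiv:2609.07112, 2026. See also Y. Yang, Z. Liu, T. Wang and D. Li, Sequential conformal calibration under recursive selection, arXiv:2610.12937, 2026.

[12] R. Liang, W. Zhu and R. F. Barber. Conformal prediction after efficiency-oriented model selection. arXiv:2408.07066, 2024.

[13] H. Papadopoulos, K. Proedrou, V. Vovk and A. Gammerman. Inductive confidence machines for regression. *ECML*, 2002.

[14] M. Sadinle, J. Lei and L. Wasserman. Least ambiguous set-valued classifiers with bounded error levels. *J. Amer. Statist. Assoc.* 114, 2019.

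[15] J. W. Tukey. Non-parametric estimation II. *Ann. Math. Statist.* 18, 1947.

[16] V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

[17] Y. Yang and A. K. Kuchibhotla. Selection and aggregation of conformal prediction sets. *J. Amer. Statist. Assoc.* 120, 2025.

[18] Y. Yao, L. He and M. Gastpar. Non-asymptotic analysis of efficiency in conformalized regression. arXiv:2510.07093, 2025.

[19] X. Zhang, B. Zhang and L. He. Split conformal interval length under Huber contamination. arXiv:2610.15458, 2026.
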